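# AucLearn Revisited: A Counterexample to the Global Regret Bound and Short Proofs of Two Corrected Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang et al. state that AucLearn, which combines budgeted model auctions with online validator selection, has regret $O(\tau^{2/3})+O(\log\tau)$ over its $\tau$ time slots. This statement is false, so no proof at full strength exists. We give a deterministic two-node instance with linear regret. We then give short proofs of two corrected bounds, assuming bounded inputs, i.i.d. bids and rewards, and a positive gap between reward-to-cost ratios. Both compare with a reference that buys the most cost-effective models and respects capacity in every slot. Let $T$ be the a priori bound on $\tau$ given by the budget. AucLearn has regret $O(T^{2/3})+O(\log T)$ plus its cumulative rounding loss, provided the reference validators and the consensus workload have total variation $O(T^{1/3})$. A greedy validator rule, which solves each one-slot integer problem exactly, attains this rate with no rounding loss, provided the one-slot optimum changes $O(T^{2/3})$ times.**

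***Index Terms*—Edge AI, Auction, Online Optimization, Regret, Randomized Rounding.**

## I. Introduction

In the system of Zhang et al. [1], edge nodes buy inference models at auction until a budget runs out. Some of the nodes also validate the blockchain that records the trades. The AucLearn algorithm chooses models by an upper confidence bound (UCB) rule, and chooses validators by rounding the iterates of a primal-dual method. The main result, [1, Theorem 4], bounds its regret against the offline optimum by $O(\tau^{2/3})+O(\log\tau)$.

**That theorem does not hold as stated, and this paper therefore falls short of reproving it.** There are three obstacles.

**Rounding Loss:** The validator cost is nonlinear, so unbiased rounding can add a constant to it in every slot. The analysis in [1] treats this Jensen gap as a single constant for the whole run.

**Choice of Benchmark:** The auction learns the models with the best reward-to-cost ratio, which need not minimize the objective. The offline optimum can also save capacity for events that no online rule can foresee.

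**Variation of the Inputs:** The variation $o(\tau^{2/3})$ allowed in [1] is multiplied by $\tau^{1/3}$ in the regret, which does not give the stated rate.

This paper makes three contributions.

First, we prove a corrected bound for AucLearn (Theorem 1). It has explicit rounding and variation terms, and its reference is the one described in the abstract. The proof uses one count of bad auction slots and one potential inequality. It needs no Slater condition, no auxiliary bandit counters, and no separate offline optima for the two subproblems.

Second, we show in a few lines that a greedy validator rule attains the advertised rate against such a reference, provided the one-slot integer optimum changes $O(T^{2/3})$ times (Theorem 2).

Third, we refute [1, Theorem 4] (Theorem 3). We also show that the benchmark and variation obstacles occur independently of rounding (Proposition 1).

## II. Model and Problem Formulation

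### A. System Modeling

**Models and Bids:** Each of $I$ edges selects $K$ of $N>K$ models per slot. Fix an edge $i$ and a model $n$.

- The bids are i.i.d. over time in $[c_{\min},c_{\max}]$, with $c_{\min}>0$ and mean $c_{i,n}$.
- The rewards, defined as a constant $\chi$ minus loss and latency, are i.i.d. over time in $[r_{\min},r_{\max}]\subset[0,\chi]$, with mean $r_{i,n}$. The rewards of a slot are independent of its bids and of all earlier slots.
- The expected inference cost is $\mu_{i,n}=\chi-r_{i,n}$.

Let $\Phi_i^*$ consist of the $K$ models with the largest ratios $\rho_{i,n}=r_{i,n}/c_{i,n}$. As in the analysis of [1], these ratios exceed all others at edge $i$ by at least some $\Delta>0$.

**Validators:** At least $D\ge1$ edges must validate. On $Y=\{y\in[0,1]^I:\sum_i y_i\ge D\}$, the validator cost and the excess load are

$$f^t(y)=\exp\Big(k\Big(\frac{A^t}{\delta\langle d^t,y\rangle}-d_0\Big)\Big)+\langle d^t,y\rangle,\qquad g^t(y)=w^t+e^ty-C .$$

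Here $A^t\ge0$ is the attack size, $d^t$ the vector of validator prices, $e^t\ge0$ the consensus workload, $w^t$ the inference workload of the selected models, and $C$ the capacity vector. The numbers $k,\delta>0$ and $d_0$ are fixed.

All inputs are bounded and unaffected by the algorithm's random choices, and the prices are bounded away from zero. Thus $f^t$ is convex, and some constant $G$ bounds $f^t$, $\|\nabla f^t\|$, $\|g^t\|$ and $e^t$ on $Y$. Norms are Euclidean.

**Total Cost:** With budget $B$, the algorithm completes $\tau$ slots, selecting model sets $\Phi_i^t$ and binary vectors $\bar y^t\in Y$. Put

$$\mathrm{Cost}=\sum_{t\le\tau}\Big(f^t(\bar y^t)+\frac1K\sum_i\sum_{n\in\Phi_i^t}\mu_{i,n}\Big),\qquad \mathrm{Fit}=\Big\|\Big[\sum_{t\le\tau}g^t(\bar y^t)\Big]^+\Big\|.$$

### B. Problem Formulation and Benchmarks

**Offline Optimum:** Problem $\mathbb P_0$ of [1] minimizes the cost accumulated until the budget is exhausted, subject to long-term capacity. Read literally, it allows arbitrary payments, so its optimum spends the budget at once and costs nothing. Following the proofs and experiments of [1], we instead let the optimum pay the bids, and call its value $\mathcal P^*$. The claim under study is

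$$\mathbb E[\mathrm{Cost}]-\mathcal P^*\le O(\tau^{2/3})+O(\log\tau).\tag{1}$$

**Reference Policies:** Define

$$T=\Big\lfloor\frac{B}{IKc_{\min}}\Big\rfloor,\qquad c^*=\sum_i\sum_{n\in\Phi_i^*}c_{i,n},\qquad \tau^*=\Big\lfloor\frac{B}{c^*}\Big\rfloor\le T.$$

Let $g_*^t$ be $g^t$ with the workload of the sets $\Phi_i^*$. A *reference sequence* is any $z^1,\dots,z^T\in Y$ with $g_*^t(z^t)\le0$ for all $t$. It may be fractional and chosen in hindsight. Its cost over $h$ slots is

$$\mathrm{Ref}(h)=\sum_{t\le h}\Big(f^t(z^t)+\frac1K\sum_i\sum_{n\in\Phi_i^*}\mu_{i,n}\Big).$$

We treat both the algorithm's horizon $h=\tau$ and the reference's own budget horizon $h=\tau^*$.

Throughout, $B$ is large. Constants in $O(\cdot)$ depend on the fixed parameters, including $I$, $N$ and $\Delta$. They do not depend on $B$, the realized inputs, or the reference sequence.

## III. Online Algorithm Design

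### A. Model Auction

In slot 1, every edge buys every model at price $c_{\max}$. In slot $t\ge2$, let $\bar r_{i,n}$ be the mean of the $\beta_{i,n}$ rewards observed so far, and let $\bar c_{i,n}^{\,t}$ be the mean of the $t$ bids. Edge $i$ selects the $K$ largest indices

$$U_{i,n}=\frac{\bar r_{i,n}}{\bar c^{\,t}_{i,n}}+u_{i,n},\qquad u_{i,n}=\kappa\varepsilon_{i,n},\qquad \varepsilon_{i,n}=\sigma\sqrt{\frac{(K+1)\log t}{\beta_{i,n}}},$$

where $\kappa=(c_{\min}+r_{\max})/c_{\min}^2$ and $\sigma=\max\{r_{\max}-r_{\min},\,c_{\max}-c_{\min}\}$.

Let $U'$ be the largest losing index. A winner is paid $\bar r_{i,n}/(U'-u_{i,n})$ if the denominator is positive, and $c_{\max}$ otherwise. The run stops when a slot's payments would exhaust the remaining budget.

A winner has $U_{i,n}\ge U'$, so it receives at least $\bar c^{\,t}_{i,n}\ge c_{\min}$. Hence $\tau\le T$. If payments are also bounded above by a constant, for example by capping them at $c_{\max}$, then $\tau=\Theta(T)$.

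### B. Validator Selection and Rounding

Start from $\lambda^1=0$ and any $y^1\in Y$. Since $g^t$ is affine, the updates (8)–(9) of [1] read

$$\lambda^{t+1}=[\lambda^t+\gamma g^t(y^t)]^+,\qquad y^{t+1}=\Pi_Y\big(y^t-\gamma(\nabla f^t(y^t)+e^t\lambda^{t+1})\big),\tag{2}$$

where $\Pi_Y$ is projection onto $Y$. We take $\gamma=\Theta(T^{-1/3})$. This is the tuning of [1], with the unknown $\tau$ replaced by $T$.

Each $y^t$ is rounded, using fresh randomness, to a binary $\bar y^t\in Y$ with mean $y^t$. Our results hold for every such rounding. Algorithm 4 of [1] is one whenever its scaling step stays inside $[0,1]^I$. Systematic sampling [2] always is one: draw $\theta$ uniformly from $[0,1)$ and set

$$\bar y_i=\lfloor y_1+\dots+y_i+\theta\rfloor-\lfloor y_1+\dots+y_{i-1}+\theta\rfloor .$$

The *cumulative rounding loss* is

$$J=\mathbb E\sum_{t\le\tau}\big(f^t(\bar y^t)-f^t(y^t)\big).$$

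### C. A Greedy Alternative

The greedy variant keeps the auction and drops both (2) and the rounding. After slot $t$, it sets $\bar y^{t+1}$ to the minimizer of $f^t$ over binary $y\in Y$ with $g^t(y)\le0$, breaking ties by a fixed order. In slot 1, or if no such $y$ exists, it uses any binary point of $Y$.

Enumeration takes $2^I$ evaluations per slot. If all nodes have the same price, only the number of validators matters and polynomial time suffices.

## IV. Theoretical Analysis

The selection rules do not consult the remaining budget, so for the analysis we let them run through slot $T$. Call slot $t$ *good* if $\Phi_i^t=\Phi_i^*$ for all $i$, and *bad* otherwise. Slot 1 is bad. Let $W$ be the number of bad slots up to $T$.

### A. The Two Subproblems

**Lemma 1.** *We have $\mathbb EW=O(\log T)$ and $\mathbb E(\tau-\tau^*)^+=O(\sqrt T)$.*

*Proof.* **Step I: Bad Slots.** Hoeffding's inequality [3] states that a mean of $j$ i.i.d. variables in an interval of length $\sigma$ deviates from its expectation by more than $x$ with probability at most $2e^{-2jx^2/\sigma^2}$.

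Apply it to each of the $t-1$ possible values of $\beta_{i,n}$, and to the mean of the $t\ge\beta_{i,n}$ bids. Except with probability $2INt^{-3}$, all empirical means in slot $t$ are within $\varepsilon_{i,n}$ of their expectations. These probabilities sum to $O(1)$. Outside the exceptional slots,

$$\Big|\frac{\bar r_{i,n}}{\bar c^{\,t}_{i,n}}-\rho_{i,n}\Big|\le\frac{\varepsilon_{i,n}}{c_{\min}}+\frac{r_{\max}\varepsilon_{i,n}}{c_{\min}^2}=u_{i,n}.$$

If such a slot is bad, some edge $i$ selects an $n\notin\Phi_i^*$ and omits an $n'\in\Phi_i^*$. Then

$$\rho_{i,n}+\Delta\le\rho_{i,n'}\le U_{i,n'}\le U_{i,n}\le\rho_{i,n}+2u_{i,n},$$

so $\beta_{i,n}\le4\kappa^2\sigma^2(K+1)\Delta^{-2}\log T$. Each selection increases $\beta_{i,n}$, so each pair $(i,n)$ accounts for $O(\log T)$ such slots.

**Step II: Horizon.** Summing the payments of the good slots gives

$$B\ge(\tau-W)c^*-\sum_{t\le T}\sum_i\sum_{n\in\Phi_i^*}|\bar c^{\,t}_{i,n}-c_{i,n}|.$$

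Now use Step I and $\mathbb E|\bar c^{\,t}_{i,n}-c_{i,n}|\le\sigma/\sqrt t$. ∎

The next lemma holds on every sample path and for all prefixes at once, so the random stopping time needs no further treatment.

**Lemma 2.** *For arbitrary $z^1,\dots,z^T\in Y$, let*

$$H=\sum_{t<T}\big(\|z^{t+1}-z^t\|+|e^{t+1}-e^t|\big)+\sum_{t\le T}\|[g^t(z^t)]^+\|.$$

*For every $s\le T$, the iterates (2) satisfy*

$$R_s:=\sum_{t\le s}\big(f^t(y^t)-f^t(z^t)\big)\le O(T^{2/3}+T^{1/3}H),\qquad \Big\|\Big[\sum_{t\le s}g^t(y^t)\Big]^+\Big\|=O(T^{2/3}+H).$$

*Proof.* Write $a^t=e^t\lambda^{t+1}$, $a^0=0$, $\Lambda=\max_{t\le T}\|\lambda^{t+1}\|$, and $\xi^t=\|y^t-z^t\|^2-\|y^{t+1}-z^t\|^2$.

**Step I: One Slot.** The optimality condition for the projection gives

$$2\gamma\langle\nabla f^t(y^t)+a^t,\;y^{t+1}-z^t\rangle\le\xi^t-\|y^{t+1}-y^t\|^2.$$

Combine this with convexity and with $\langle\nabla f^t(y^t),y^t-y^{t+1}\rangle\le\gamma G^2/2+\|y^{t+1}-y^t\|^2/(2\gamma)$ to obtain

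$$f^t(y^t)-f^t(z^t)+\langle a^t,y^{t+1}-z^t\rangle\le\frac{\xi^t}{2\gamma}+\frac{\gamma G^2}{2}.\tag{3}$$

The dual update satisfies $\|\lambda^{t+1}\|^2=\langle\lambda^{t+1},\lambda^t+\gamma g^t(y^t)\rangle$. Since $2\langle\lambda^{t+1},\lambda^t\rangle\le\|\lambda^{t+1}\|^2+\|\lambda^t\|^2$,

$$\frac{\|\lambda^{t+1}\|^2-\|\lambda^t\|^2}{2\gamma}\le\langle\lambda^{t+1},g^t(y^t)\rangle=\langle a^t,y^t-z^t\rangle+\langle\lambda^{t+1},g^t(z^t)\rangle.\tag{4}$$

**Step II: Summation.** Add (3) and (4), and sum over $t\le s$. Since $Y\subset[0,1]^I$, telescoping gives $\sum\xi^t\le I+2\sqrt I\,H$. Also $\sum\langle\lambda^{t+1},g^t(z^t)\rangle\le\Lambda H$. We sum the remaining term by parts:

$$\sum_{t\le s}\langle a^t,y^t-y^{t+1}\rangle=\sum_{t\le s}\langle a^t-a^{t-1},y^t\rangle-\langle a^s,y^{s+1}\rangle\le\sqrt I\,(\gamma G^2T+\Lambda H).$$

Here we used $a^s,y^{s+1}\ge0$ and $\|a^t-a^{t-1}\|\le\gamma G^2+\Lambda|e^t-e^{t-1}|$, with $e^0=e^1$. Put $m=1/\gamma=\Theta(T^{1/3})$. We have shown

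$$R_s+\frac m2\|\lambda^{s+1}\|^2\le O(m^2+mH+\Lambda H).\tag{5}$$

**Step III: Both Bounds.** Take the $s$ that attains $\Lambda$, and use $|R_s|\le GT=O(m^3)$. Then (5) gives $\Lambda^2=O(m^2+H+\Lambda H/m)$, so $\Lambda=O(m+H/m)$.

By (2), $\sum_{t\le s}g^t(y^t)\le m\lambda^{s+1}$ coordinatewise, which proves the second bound. If $H\le m^2$, then $\Lambda=O(m)$ and (5) proves the first. If $H>m^2$, the first follows from $R_s=O(m^3)$. ∎

### B. Global Regret and Fit

**Theorem 1.** *Under the assumptions of Section II, let $(z^t)$ be a reference sequence and let*

$$S=\sum_{t<T}\big(\|z^{t+1}-z^t\|+|e^{t+1}-e^t|\big).$$

*For $h\in\{\tau,\tau^*\}$, AucLearn satisfies*

$$\mathbb E[\mathrm{Cost}-\mathrm{Ref}(h)]\le O(T^{2/3}+T^{1/3}\,\mathbb ES)+O(\log T)+J,\qquad \mathbb E\,\mathrm{Fit}=O(T^{2/3}+\mathbb ES).$$

*In particular, if $\mathbb ES=O(T^{1/3})$, the regret is at most $O(T^{2/3})+O(\log T)+J$.*

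*Proof.* In a good slot, $g^t=g_*^t$ and the inference cost equals that of the reference. So $H\le S+GW$ in Lemma 2, and the total inference costs differ by $O(W)$. Take $s=\tau$ and then expectations. Lemma 1 and $T^{1/3}\log T=O(T^{2/3})$ give the regret bound for $h=\tau$.

Slot costs are nonnegative and bounded, so $\mathrm{Ref}(\tau)-\mathrm{Ref}(\tau^*)\le O((\tau-\tau^*)^+)$. By Lemma 1, passing to $h=\tau^*$ adds $O(\sqrt T)$.

Finally, condition on the inputs, which determine $\tau$ and all $y^t$. The vectors $g^t(\bar y^t)-g^t(y^t)=e^t(\bar y^t-y^t)$ are then independent, centered and bounded. Their sum has expected norm $O(\sqrt T)$, and the fit bound follows from Lemma 2. ∎

**Theorem 2.** *Under the assumptions of Section II, suppose that for each $t$ some binary $y\in Y$ has $g_*^t(y)\le0$. Let $z^t$ minimize $f^t$ over these points, with the tie-breaking order of Section III-C. Let $P$ count the $t<T$ with $z^{t+1}\ne z^t$. The greedy variant satisfies*

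$$\mathbb E[\mathrm{Cost}-\mathrm{Ref}(\tau)]\le O(\mathbb EP+\log T),\qquad \mathbb E\,\mathrm{Fit}=O(\mathbb EP+\log T).$$

*Replacing $\tau$ by $\tau^*$ adds $O(\sqrt T)$ to the regret. In particular, if $\mathbb EP=O(T^{2/3})$, both regrets are at most $O(T^{2/3})+O(\log T)$.*

*Proof.* Suppose slots $t-1$ and $t$ are good and $z^{t-1}=z^t$. Then the algorithm makes exactly the reference's decisions in slot $t$, so it has the same cost and $g^t(\bar y^t)\le0$. There are at most $2W+P$ other slots, each contributing $O(1)$. Apply Lemma 1, and change the horizon as in Theorem 1. ∎

**Remark 1.** Suppose capacities never bind and the sets $\Phi_i^*$ also minimize inference cost. Then $\mathrm{Ref}(\tau)$ in Theorem 2 is the least cost of any $\tau$-slot schedule, so the bound holds against the offline optimum for that horizon.

## V. Counterexamples

### A. Common Settings

Take $I=N=2$, $K=1$, $k=16$, $d_0=1/2$ and $\eta=1/100$. Both edges see the same deterministic bids and rewards, with

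$$c_{\min}=r_{\min}=1,\qquad c_{\max}=r_{\max}=\chi=1+\eta.$$

Arrivals and $e^t$ are constant, and the two models have equal workloads.

Unless stated otherwise, capacities never bind, so $\lambda^t=0$. It then does not matter whether $C$ limits the average load, as in $\mathbb P_2$ of [1], or the total load, as in its constraint (2c). In the latter case, let $C$ grow with $B$, which leaves the run unchanged.

AucLearn does not cap its payments, so we first check that it does not stop early.

**Lemma 3.** *In these settings every payment lies in $[1,9/8]$. Hence $4B/9-O(1)\le\tau\le B/2$, and $\tau=\Theta(T)$.*

*Proof.* Drop the edge index. At the start of slot $t\ge2$ we have $\beta_1+\beta_2=t$ and $u_n=\kappa\eta\sqrt{2\log t/\beta_n}$, with $\kappa=2+\eta$.

If $\beta_n<(\log t)/4$, then $u_n>\sqrt8\,\kappa\eta$. The other model has at least $t/2$ samples, so its bonus is at most $2\kappa\eta\sqrt{(\log t)/t}<1.3\,\kappa\eta$. The two ratios differ by at most $2\eta$, so $n$ wins.

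It follows by induction that $\beta_n\ge(\log t)/8$ for all $t\ge2$. Indeed, either $\beta_n\ge(\log t)/4\ge(\log(t+1))/8$ already, or $\beta_n$ increases by one.

Thus $u_n\le4\kappa\eta<9\eta$, and each payment has denominator at least $1/(1+\eta)-9\eta\ge0.9$. So it is at most $1.01/0.9<9/8$. The lower bound was shown in Section III-A. ∎

### B. Failure of the Claimed Bound

**Theorem 3.** *There is a deterministic instance with constant inputs, $\Delta>0$ and slack capacities on which, for all large $B$, AucLearn has*

$$\mathbb E[\mathrm{Cost}]-\mathcal P^*\ge4B\ge8\tau.$$

*This holds for every initial point and every rounding allowed in Section III-B. It also holds if $\mathcal P^*$ is replaced by the literal optimum of $\mathbb P_0$ or by the optimum over $\tau$ slots. Hence (1) is false.*

*Proof.* **Step I: The Instance.** Both models bid 1, and their rewards are $1+\eta$ and $1$. Take $D=1$, $d_1^t=d_2^t=16/3$ and $A^t/\delta=4$. Then $f^t(y)=\varphi(y_1+y_2)$, where

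$$\varphi(s)=e^{12/s-8}+\tfrac{16}{3}s,\qquad1\le s\le2.$$

This function is strictly convex, with $\varphi'(3/2)=0$, $\varphi(1)>59.9$ and $10.8<\varphi(2)<11$.

**Step II: The Optimum.** Always buying model 1 and using both validators costs less than 11 per slot. This policy lasts at most $B/2$ slots, whether it pays the bids or runs for $\tau$ slots. Each benchmark in the statement is therefore at most $5.5B$.

**Step III: The Algorithm.** Put $s_t=y_1^t+y_2^t$. Lemma 2 with $z^t=(3/4,3/4)$ and $H=0$ gives

$$\sum_{t\le\tau}\big(\varphi(s_t)-\varphi(3/2)\big)=O(T^{2/3}).$$

All terms are nonnegative, so $s_t\le7/4$ in all but $O(T^{2/3})$ slots. The rounded number of validators is 1 or 2 and has mean $s_t$. In those slots it equals 1 with probability at least $1/4$, so the expected cost is at least

$$\tfrac14\varphi(1)+\tfrac34\varphi(2)>23.$$

By Lemma 3, $\mathbb E[\mathrm{Cost}]\ge\frac{92}{9}B-O(B^{2/3})$. Finally, $92/9-5.5>4$. ∎

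**Remark 2.** From $y^1=(1,1)$ the two coordinates stay equal, so Algorithm 4 of [1] is well defined throughout this run. The instance has constant one-slot minimizers, constraints that are constant after initialization, and strict feasibility. It therefore meets the variation and Slater hypotheses that [1] takes from [4].

### C. The Other Restrictions

**Proposition 1.**

1. *There is an instance with $J=S=0$ on which AucLearn has $\mathbb E[\mathrm{Cost}]-\mathcal P^*=\Omega(B)$.*
2. *There are instances whose one-slot minimizers $z^t$ have variation $O(\sqrt T)$, but whose fractional iterates have $R_\tau=\Omega(T^{5/6})$.*
3. *Over a fixed horizon $T$, no online validator rule guarantees both $o(T)$ expected fit and $o(T)$ expected regret against the best schedule with $\sum_t g^t\le0$. This holds even if the inputs change only once.*

*Proof.* **Part 1.** Take $D=2$, $A^t=0$ and $d_i^t=\eta/4$. The validator decision is forced and costs a constant $f<\eta$. Give model 1 the bid $1$ and reward $1+\eta/2$. Give model 2 the bid and reward $1+\eta$.

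Model 1 has the better ratio, so a good slot costs $f+\eta$. Always buying model 2 costs $f$ per slot, for at most $B/2$ slots. By Lemmas 1 and 3, the regret is at least

$$(f+\eta)\tfrac{4B}{9}-\tfrac{fB}{2}-O(\log B)=\Omega(B).$$

**Part 2.** Use the auction of Theorem 3, with $D=1$ and $d_i^t=1$, and again write $s_t=y_1^t+y_2^t$.

When $A^t=0$, the cost has slope 1 in $s$. Then $(1,0)$ is a minimizer and the slot's regret is $s_t-1$. When $A^t=\delta$, the slope is at most $-3$ on $[1,2]$. Then $(1,1)$ is the minimizer and the regret is at least $2-s_t$.

Alternate these two inputs in blocks of $\ell=\lfloor1/(8\gamma G)\rfloor$ slots, for $\lceil\sqrt T\rceil$ pairs of blocks, and then keep the input fixed. The blocks fit within $\tau=\Theta(T)$ slots. Since $|s_{t+1}-s_t|\le2\gamma G$, the value $s_t$ varies by at most $1/2$ within a pair. Each pair therefore contributes regret at least $\ell/2=\Omega(T^{1/3})$, and no slot contributes negatively.

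**Part 3.** Let $T=2q$, $D=1$ and $d_i^t=1$. Leave node 1 unconstrained, and let $g_2^t(y)=y_2-1/2$. By continuity in $A^t$, the saving from using both nodes rather than one can be set to 0, 1 or 2.

Make the saving 1 in the first $q$ slots. In the last $q$ slots, make it either always 0 or always 2. The best schedule saves $q$ or $2q$, respectively.

Let $x$ be the expected number of first-half slots in which the rule uses both nodes. This is the same in the two cases. Let $v$ be its expected fit in the second case. Its expected savings are at most $x$ and $x+2(q+v-x)$, respectively. The two regrets thus sum to at least $q-2v$. ∎

## VI. Related Work

**Budgeted Bandits and Auctions:** The count in Lemma 1 is the UCB argument of Auer, Cesa-Bianchi and Fischer [5]. Zhou and Tomlin [6] analyze budgeted multiple plays using auxiliary counters and two-sided estimates of the stopping time. Gao et al. [7] add auction payments, and [1] builds on both works. Here a one-sided estimate of the horizon suffices.

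**Long-Term Constraints:** The update (2) is due to Chen, Ling and Giannakis [4]. They first bound the multipliers under a strengthened Slater condition, and their regret bound depends on the variation of the whole constraint function. Lemma 2 covers only our affine constraints, but it needs neither that condition nor the variation of $w^t$.

Its ingredients have precedents. The path-length telescoping is Zinkevich's [8]. Keeping the squared multiplier on the left is a drift-plus-penalty device, which Liu et al. [9] use without Slater's condition for a different update. Telescoping a bilinear cross term is familiar from Chambolle and Pock [10]. Valls et al. [11] treat additively perturbed constraints under Slater's condition. Part 3 of Proposition 1 adapts the impossibility argument of Mannor, Tsitsiklis and Yu [12].

**Integer Decisions and Greedy Rules:** Lesage-Landry, Taylor and Callaway [13] separate tracking error from rounding error in binary online optimization, and note that the latter accumulates linearly. Theorem 3 shows that this happens in AucLearn, even against an integer optimum. Playing the previous minimizer is a known strategy, whose path-length bound is due to Yang et al. [14]; see also Zhao and Zhang [15]. Theorem 2 combines that idea with the count of bad auction slots.

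## VII. Discussions

Theorems 1 and 2 are weaker than (1). They compare with a reference policy rather than with $\mathcal P^*$. They are stated in terms of $T$, which can be replaced by $\tau$ when payments are bounded. Theorem 1 retains $J$, while Theorem 2 changes the validator rule and measures the variation of integer minimizers.

The supplementary material of [1] was not available to us. The counterexamples use only the problem and algorithms printed in its main text. We make no claim about its economic guarantees or its experiments.

## VIII. Conclusion

The global regret bound stated for AucLearn fails on a two-node instance with constant inputs. Against a slowly varying reference that buys the most cost-effective models and respects capacity in every slot, the rate survives up to the cumulative rounding loss. A UCB count and one potential inequality prove this. When the one-slot integer optimum is computable and changes $O(T^{2/3})$ times, a greedy rule removes the rounding loss as well.
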